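# Newton's methods with black-box linear solves: sharp deterministic lower bounds for complementarity problems and linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that see the matrix $M$ of a linear complementarity problem only through solutions of linear systems $(P+QM)v=r$, with $P,Q,r$ chosen freely. Generalized Newton's methods, smoothing methods and interior point methods are of this type. We prove that, for large $n$ and $\varepsilon\le n^{-2}$, such a method needs $\Theta(\min\{n,\sqrt n\ln(1/\varepsilon)\})$ systems to find $x\ge0$ with $\|Mx+q\|\le\varepsilon$. Here $M$ is an orthogonal projector on $R^n$, and an exact solution is known to lie in the unit ball. Thus the classical path-following bound is optimal in this model. The lower bound extends to symmetric positive definite problems with small eigenvalues. In $L^2$, for a fixed condition number, we show that no well defined method of this type converges superlinearly on all problems, and that the Peaceman–Rachford rate is optimal.

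**Key words.** Newton's methods – set-valued approximations – linear complementarity problems – interior point methods – oracle complexity – norm gap

## 1. Introduction

Let $M$ be a positive semidefinite matrix. The linear complementarity problem asks for $x\ge0$ such that $Mx+q\ge0$ and $\langle x,Mx+q\rangle=0$. With $x=u_+$, it is equivalent to the normal equation of Robinson [19],

$$F(u):=Mu_++q+u-u_+=0. \tag{1}$$

A Newton's method for (1) replaces the nonsmooth term $u_+$ by an affine approximation and solves a linear system.

There is much freedom in the approximation. Qi and Sun [17] used the Clarke generalized Jacobian. Xu [22] isolated the property that gives local superlinear convergence, called it a point-based set-valued approximation, and showed that many other sets of matrices have it. In function spaces the same property is known as slant or Newton differentiability [4,9,21]. Gfrerer and Outrata [7] determined which mappings of $R^n$ have a locally bounded approximation of this kind on an open set. Smoothing methods and interior point methods supply further choices of matrices.

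The local theory does not say how much can be gained from this freedom. Two barriers have long been observed.

In $R^n$, the best known worst-case bound for general problems is the $O(\sqrt n\ln(1/\varepsilon))$ linear systems of path-following methods [11,18]. Lee and Sidford [12] replaced $n$ by the rank of a linear program, up to logarithmic factors. The lower bounds known to us concern particular methods: long-step primal-dual methods [20], methods that follow a central path [1,2,5], or a globalized Newton-min method [6].

In $L^2$, the theory of superlinear convergence requires a *norm gap*, that is, a smoothing operator in the equation [9,21]. Without it, the usual derivative of $u_+$ is not a Newton derivative [9]. This leaves open whether another approximation, or another algorithm, could do better.

In this paper we prove that both barriers hold for every deterministic method whose only access to $M$ is the solution of systems $(P+QM)v=r$. The method may use arbitrary dense $P$ and $Q$, remember all answers, and compute without limit between two solves. Each right-hand side counts as one solve.

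In $R^n$, we consider the linear programming feasibility problem $Mx+q=0$, $x\ge0$, with $M$ an orthogonal projector and a solution in the unit ball. For large $n$ and $\varepsilon\le n^{-2}$, the number of solves needed to reach residual $\varepsilon$ is exactly of order $\min\{n,\sqrt n\ln(1/\varepsilon)\}$. We know of no earlier lower bound of order $\sqrt n$ in this model.

In $L^2$, we consider (1) with $M$ self-adjoint, positive definite and of condition number at most $\kappa$. For every well defined method there is one problem on which the error decreases, for all $k$, no faster than a constant times $((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$. This rate is attained by replacing the derivative of $u_+$ with the constant $I/2$.

The proofs use the resisting oracle of Nemirovsky and Yudin [15]. Classical bounds of this kind allow products with the matrix [14], and a single linear solve defeats their examples. Arjevani and Shamir [3] and Jang and Ryu [10] showed that second and higher derivatives need not help. In those results the method is ignorant of a nonlinear function, which it samples pointwise. Here the nonlinearity is known, and the difficulty is that the vector $v$ depends on the answer that the oracle is about to give.

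Section 2 describes the model. Section 3 treats $R^n$, and Section 4 treats $L^2$. In Section 5 we apply the bounds to some well-known methods and state what the model leaves out.

## 2. Linear solves

### 2.1. Basic definitions and notation

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm and for the induced operator norm, and $e_i$ for the unit vectors of $R^n$. Inequalities between vectors, $u_+$ and $|u|$ are understood componentwise.

**Definition 1.** *A* solve *is a query $(P,Q,r)$ with $P,Q\in R^{n\times n}$ and $r\in R^n$. Its answer is a triple $(v,Mv,\tau)$ such that*

$$(P+QM)v=\tau r,\qquad (v,\tau)\ne0,\qquad\tau\in\{0,1\}. \tag{2}$$

*A* deterministic method *receives $q$, and chooses each query and its output as a function of $q$ and the earlier answers.*

If $P+QM$ is nonsingular, then $\tau=1$ and $v$ is the unique solution. If it is singular, the oracle may return any triple satisfying (2), and we take the worst case. The query $(I,0,r)$ returns the product $Mr$.

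Following [22], we call a set-valued mapping $\mathcal D$ with nonempty values a *point-based set-valued approximation* (PBSVA) of $u\mapsto u_+$ at $u^*$ if

$$\sup_{D\in\mathcal D(u)}\|u_+-u^*_+-D(u-u^*)\|=o(\|u-u^*\|)\quad\text{as }u\to u^*.$$

### 2.2. Newton steps

Let $D$ be any linear approximation of $u_+$ at $u$. The corresponding Newton step for (1) is the point $\bar u$ given by

$$F(u)+(MD+I-D)(\bar u-u)=0. \tag{3}$$

**Proposition 1.** *Suppose that $MD+I-D$ is invertible. Then (3) costs one solve. More precisely, $\bar u=v-Mv-q$, where*

$$(I-D+DM)v=u_+-D(u+q).$$

*Proof.* The operators $I+(M-I)D$ and $I+D(M-I)$ are invertible together. For $\bar u$ as stated, the equation for $v$ reads $v=u_++D(\bar u-u)$. Hence the left side of (3) equals $Mv+q+\bar u-v=0$. □

**Example 1.** Let $u^*$ solve (1). For every $u$ there is a diagonal $D$ with entries in $[0,1]$ such that $u_+-u_+^*=D(u-u^*)$. If $M$ is positive definite, this $D$ gives $\bar u=u^*$ in one step. So a lower bound has to show that good approximations, although they exist, cannot be found quickly.

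## 3. The number of solves in finite dimensions

Let $\mathcal P_n$ be the set of pairs $(M,q)$ such that $M$ is an orthogonal projector on $R^n$ and

$$Mx^*+q=0\quad\text{for some }x^*\ge0\text{ with }\|x^*\|\le1.$$

For such a pair, $\|Mx+q\|$ is the distance from $x$ to the affine space $x^*+\ker M$.

We build a hard pair while answering the queries. An answer places one vector in $\ker M$ and one in the range of $M$. We arrange that each of them, in suitable coordinates, has one large positive and one large negative entry. Later nonnegative vectors can then be made orthogonal to it by adding a small amount of mass at one of these entries.

### 3.1. Orthogonal pairs with pivots

Let $J$ be a finite set and let $0\ne\alpha\in R^J$. We call $(p,p')$ a *pivot pair* of $\alpha$ if

$$\alpha_p\ge\|\alpha\|/32\quad\text{and}\quad\alpha_{p'}\le-\|\alpha\|/32.$$

**Lemma 1.** *Let $m=|J|\ge40000$, let $G\subset J$ satisfy $|J\setminus G|\le m/8+1$, and let $\mathcal Q$ be a subspace of $R^J\times R^J$ of dimension at least $m+1$. Then $\mathcal Q$ contains a pair $(\alpha,\beta)\neq0$ such that*

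*(a) $\langle\alpha,\beta\rangle=0$;*

*(b) each of $\alpha,\beta$ is zero or has a pivot pair in $G$;*

*(c) if both are nonzero, the two pivot pairs are disjoint.*

*Proof.* We may assume that $\dim\mathcal Q=m+1$. Choose an orthonormal basis $(\alpha^j,\beta^j)$ of $\mathcal Q$ which diagonalizes the quadratic form $\|\alpha\|^2$. Then the $\alpha^j$ are mutually orthogonal, and so are the $\beta^j$.

Suppose first that fewer than $m/2$ of the $\alpha^j$ vanish and fewer than $m/2$ of the $\beta^j$ vanish. The conclusion is invariant under the scaling $(\alpha,\beta)\mapsto(\lambda\alpha,\beta)$ with $\lambda>0$. Let $\Pi$ be the orthogonal projector onto the scaled subspace. The trace of its first diagonal block is

$$\sum_j\frac{\lambda^2\|\alpha^j\|^2}{\lambda^2\|\alpha^j\|^2+\|\beta^j\|^2}.$$

This is less than $m/2$ for small $\lambda$ and greater than $m/2+1$ for large $\lambda$. We may therefore assume, after scaling, that both diagonal blocks of $\Pi$ have trace $(m+1)/2$. The diagonal entries of $\Pi$ lie in $[0,1]$, so each block has at least $m/3$ diagonal entries that are at least $1/4$.

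Put $\Phi(\alpha,\beta)=2\langle\alpha,\beta\rangle$, so that $|\Phi(w)|\le\|w\|^2$. By its dimension, $\mathcal Q$ meets each of the subspaces $\{\alpha=\beta\}$ and $\{\alpha=-\beta\}$ nontrivially. Hence it contains unit vectors $w^\pm$ with $\Phi(w^\pm)=\pm1$.

We choose positions $i_1,i_2$ in the first block and $i_3,i_4$ in the second. They are to correspond to four distinct indices of $G$ and to satisfy

$$\Pi_{i_li_l}\ge\tfrac14,\qquad|w^\pm_{i_l}|\le\tfrac1{40},\qquad|\Pi_{i_li_{l'}}|\le\tfrac1{40}\quad(l\ne l').$$

They can be chosen one at a time. Indeed, each block offers at least $m/3-m/8-1>8300$ candidates. A vector of norm at most one has fewer than 1600 entries of modulus greater than $1/40$. So $w^+$, $w^-$, the columns of $\Pi$ already chosen and the indices already used exclude at most $5\cdot1600+3$ candidates.

Let $w^0=\Pi(e_{i_1}-e_{i_2}+e_{i_3}-e_{i_4})$, so that $\|w^0\|\le2$. Take $w^1=w^+$ if $\Phi(w^0)\le0$, and $w^1=w^-$ otherwise. The product of the roots of the quadratic $t\mapsto\Phi(w^0+tw^1)$ is $-|\Phi(w^0)|\in[-4,0]$. Hence it has a real root with $|t|\le2$.

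For this root, $w=w^0+tw^1$ satisfies (a) and $\|w\|\le4$. Its entries at $i_1,\dots,i_4$ have the signs $+,-,+,-$ and modulus at least $\frac14-\frac3{40}-\frac2{40}=\frac18$. This gives (b) and (c).

Suppose now that at least $m/2$ of the $\beta^j$ vanish. Let $\Pi$ be the projector onto the span of the corresponding basis vectors. Its first block has trace at least $m/2$. Choose $i_1,i_2$ as above, omitting the condition on $w^\pm$. Then $w=\Pi(e_{i_1}-e_{i_2})$ has $\beta=0$ and satisfies (a)–(c). The remaining case is symmetric. □

### 3.2. Nonnegative frames

**Definition 2.** *A* frame *consists of orthogonal subspaces $V,W$ of $R^n$, a set $J\subset\{1,\dots,n\}$ with $\dim V+\dim W+|J|=n$, and vectors $x^i,y^i$, $i\in J$, such that*

$$x^i\ge e_i,\quad y^i\ge e_i,\quad x^i\perp W,\quad y^i\perp V,\quad\langle x^i,y^j\rangle=\delta_{ij}.$$

The subspaces record what has been revealed: $V$ will lie in $\ker M$, and $W$ in the range of $M$. Adding $x^i$ to $\ker M$ is consistent with this information and produces a nonnegative vector there. The vector $y^i$ certifies that $V$ contains no nonnegative vector with positive $i$-th entry.

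For $z\in W^\perp$ and $s\in V^\perp$, define *coordinates* $\alpha_i=\langle z,y^i\rangle$ and $\beta_i=\langle s,x^i\rangle$, $i\in J$. The $x^i$ are independent modulo $V$, so a dimension count gives $W^\perp=V\oplus\operatorname{span}\{x^i\}$. Likewise $V^\perp=W\oplus\operatorname{span}\{y^i\}$. Therefore

$$z-\sum_i\alpha_ix^i\in V,\qquad s-\sum_i\beta_iy^i\in W,\qquad\langle z,s\rangle=\langle\alpha,\beta\rangle. \tag{4}$$

**Lemma 2.** *Let $z\in W^\perp$ have coordinates with $\alpha_p>0>\alpha_{p'}$. Put $\pi(i)=p'$ if $\alpha_i>0$, and $\pi(i)=p$ otherwise. Then*

$$\bar V=V+\operatorname{span}\{z\},\qquad\bar W=W+\operatorname{span}\Big\{\frac{y^p}{\alpha_p}+\frac{y^{p'}}{|\alpha_{p'}|}\Big\},\qquad\bar J=J\setminus\{p,p'\},$$

$$\bar x^i=x^i,\qquad\bar y^i=y^i+\frac{|\alpha_i|}{|\alpha_{\pi(i)}|}\,y^{\pi(i)}\qquad(i\in\bar J)$$

*is a frame. The same holds for $s\in V^\perp$, with the roles of $(V,x^i)$ and $(W,y^i)$ exchanged.*

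*Proof.* Let $g$ be the vector added to $W$. We have $z\perp W$, $g\perp V$ and $\langle z,g\rangle=1-1=0$, so $\bar V\perp\bar W$. Since $\langle z,y^p\rangle\ne0$ and $\langle g,x^p\rangle\ne0$, we have $z\notin V$ and $g\notin W$. Thus the dimensions add up to $n$.

For $i,j\in\bar J$, biorthogonality gives $x^i\perp g$ and $\langle x^i,\bar y^j\rangle=\delta_{ij}$. Also $\bar y^i\ge y^i$, $\bar y^i\perp V$, and

$$\langle z,\bar y^i\rangle=\alpha_i+|\alpha_i|\operatorname{sgn}\alpha_{\pi(i)}=0.$$

The last assertion follows from the symmetry of Definition 2. □

### 3.3. The lower bound

**Theorem 1.** *Let $n\ge80000$ and $k+2\le n/8$. For every deterministic method which uses at most $k$ solves and returns a point $\hat x\ge0$, there is $(M,q)\in\mathcal P_n$ for which*

$$\|M\hat x+q\|\ge\varepsilon_{n,k}:=\frac1{4n}\exp\Big(-\frac{4096(k+2)}{\sqrt n}\Big).$$

*Proof.* We start from the frame $V=W=\{0\}$, $J=\{1,\dots,n\}$, $x^i=y^i=e_i$, and answer at most $k+2$ queries. Each answer will remove at most four indices from $J$, and never the index 1. Hence $m=|J|\ge n/2$ throughout. We follow the quantities

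$$X=\sum_{i\in J}\|x^i\|+\sqrt n\,\|x^1\|,\qquad Y=\sum_{i\in J}\|y^i\|+\sqrt n\,\|y^1\|,$$

which are at most $2n$ at the start.

*Step 1: answering a query.* Given $(P,Q,r)$, consider the linear space

$$\mathcal N=\{(z,s,\tau)\in W^\perp\times V^\perp\times R:\ P(z+s)+Qs=\tau r\}.$$

Its dimension is at least $(n-\dim W)+(n-\dim V)+1-n=m+1$. Map each element of $\mathcal N$ to the coordinates $(\alpha,\beta)$ of $z$ and $s$.

If a nonzero element is mapped to zero, we select it. By (4), it has $z\in V$ and $s\in W$, and we leave the frame unchanged.

Otherwise the image of $\mathcal N$ has dimension at least $m+1$. The set

$$G=\{i\in J\setminus\{1\}:\ \|x^i\|\le16X/m,\ \|y^i\|\le16Y/m\}$$

omits at most $m/8+1$ indices of $J$. We select an element of $\mathcal N$ whose coordinates are given by Lemma 1. By (4), $z\perp s$. We update the frame as follows.

* If $\alpha\ne0$, apply Lemma 2 to $z$ and its pivot pair. The vector $s$ is orthogonal to the enlarged $V$. The remaining $x^i$ are unchanged, and so are the remaining coordinates $\beta_i$.
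* If $\beta\ne0$, then apply the symmetric form of Lemma 2 to $s$ and its pivot pair. This pair is still in $J$, by Lemma 1 (c).

In every case the resulting frame has $z\in V$ and $s\in W$. We scale the selected element so that $\tau\in\{0,1\}$, and answer $(z+s,s,\tau)$. Since $z\perp s$, we have $(z+s,\tau)\ne0$.

The subspaces $V$ and $W$ only grow. Consequently all the answers satisfy (2) for every orthogonal projector $M$ with

$$V\subset\ker M\subset W^\perp, \tag{5}$$

where $V,W$ belong to the final frame.

*Step 2: growth of the frame.* The update with $z$ does not increase $X$. It increases $\|y^i\|$ by at most

$$\frac{32|\alpha_i|}{\|\alpha\|}\cdot\frac{16Y}m.$$

Since $\sum_i|\alpha_i|+\sqrt n|\alpha_1|\le2\sqrt n\|\alpha\|$, it increases $Y$ by at most

$$1024\sqrt n\,Y/m\le2048\,Y/\sqrt n.$$

In the same way, the update with $s$ does not increase $Y$, and it increases $X$ by at most $2048X/\sqrt n$. After at most $k+2$ queries we therefore have

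$$\|x^1\|,\ \|y^1\|\le\rho:=2\sqrt n\exp\big(2048(k+2)/\sqrt n\big). \tag{6}$$

*Step 3: the instance.* We first answer the query $(I,0,e_1)$. This fixes $Me_1$, and we give the method $q=Me_1/\rho$. Next we answer the queries of the method and receive $\hat x$. Finally we answer the query $(I,0,\hat v)$ with $\hat v=\hat x+e_1/\rho$. This last answer gives

$$\hat v=z+s,\qquad z\in V,\qquad s=M\hat v=M\hat x+q.$$

Let $M$ be the orthogonal projector with kernel $V+\operatorname{span}\{x^1\}$. It satisfies (5). The point $x^*=(x^1-e_1)/\rho$ is nonnegative, has norm at most one by (6), and satisfies $Mx^*+q=Mx^1/\rho=0$. Thus $(M,q)\in\mathcal P_n$.

Since $y^1\perp V$, $y^1\ge e_1$ and $\hat x\ge0$, we obtain

$$\rho\,\|M\hat x+q\|\ge\langle y^1,s\rangle=\langle y^1,\hat v\rangle\ge1/\rho.$$

As $\rho^{-2}=\varepsilon_{n,k}$, the theorem follows. □

The same bound holds for problems with a unique, strongly regular solution.

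**Corollary 1.** *Let $n,k$ be as in Theorem 1, and put $\mu=\varepsilon_{n,k}^2/4$. For every deterministic method for (1) which uses at most $k$ solves and returns $\hat u$, there are $q$ and a symmetric $M$ with $\mu I\preceq M\preceq(1+\mu)I$ such that the solution $u^*$ of (1) satisfies*

$$\|u^*_+\|\le1\qquad\text{and}\qquad\|\hat u-u^*\|\ge\|\hat u_+-u^*_+\|\ge\varepsilon_{n,k}/2.$$

*Proof.* For $(M_0,q)\in\mathcal P_n$, run the method on $M=M_0+\mu I$. Each solve with $M$ is a solve with $M_0$. By Theorem 1, we can choose $(M_0,q)$ so that $\|M_0\hat u_++q\|\ge\varepsilon_{n,k}$.

Since $M_0q=q$, the point $u^*_+$ minimizes $\|M_0x+q\|^2+\mu\|x\|^2$ over $x\ge0$. The minimum is at most $\mu$, by the definition of $\mathcal P_n$. Hence $\|u_+^*\|\le1$ and $\|M_0u^*_++q\|\le\varepsilon_{n,k}/2$. The assertion follows from $\|M_0\|\le1$. □

### 3.4. Optimality

Let $N(n,\varepsilon)$ be the least number of solves with which a deterministic method finds $\hat x\ge0$ with $\|M\hat x+q\|\le\varepsilon$ for every $(M,q)\in\mathcal P_n$.

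**Theorem 2.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le n^{-2}$,*

$$c\min\{n,\sqrt n\ln(1/\varepsilon)\}\le N(n,\varepsilon)\le C\min\{n,\sqrt n\ln(1/\varepsilon)\}.$$

*Proof.* Let $k=N(n,\varepsilon)$. By Theorem 1, either $k+2>n/8$ or

$$k+2\ge\frac{\sqrt n}{4096}\ln\frac1{4n\varepsilon}\ge\frac{\sqrt n}{12288}\ln\frac1\varepsilon.$$

This proves the lower bound for large $n$.

For the upper bound, $n$ products reveal $M$. The other estimate is standard path following, and we check that it fits the model. On $(0,1)^n$ put

$$f(x)=\tfrac12\|Mx+q\|^2,\qquad B(x)=-\sum_i\big(\ln x_i+\ln(1-x_i)\big),\qquad\varphi_t=tf+B.$$

Then $\nabla f(x)=Mx+q$, and $\varphi_t$ is self-concordant. Its Newton iterate $\bar x$ is given by one solve:

$$(\nabla^2B(x)+tM)\bar x=\nabla^2B(x)x-\nabla B(x)-tq.$$

Let $\lambda_t(x)$ be the Newton decrement. We use the following facts [16, Theorems 4.1.13 and 4.1.14]. If $\lambda_t(x)\le1/4$, then $\bar x\in(0,1)^n$, $\lambda_t(\bar x)\le1/9$, and $\varphi_t(x)\le\min\varphi_t+1$.

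At the centre $x^0$ of the cube we have $\nabla B=0$, $\nabla^2B=8I$ and $\|\nabla f\|\le\sqrt n/2$. So $\lambda_t(x^0)\le1/9$ for $t=1/(2\sqrt n)$.

Suppose that $\lambda_t(x)\le1/9$, and put $\delta=1/(8\sqrt n)$. We have

$$\nabla\varphi_{(1+\delta)t}=(1+\delta)\nabla\varphi_t-\delta\nabla B,\qquad\langle\nabla B,(\nabla^2B)^{-1}\nabla B\rangle\le n.$$

The Hessian of $\varphi_t$ increases with $t$ and dominates $\nabla^2B$. Hence $\lambda_{(1+\delta)t}(x)\le(1+\delta)/9+\delta\sqrt n\le1/4$. Thus each solve multiplies $t$ by $1+\delta$ and restores $\lambda_t\le1/9$.

Finally, let $\eta=\varepsilon/\sqrt n$ and compare $\varphi_t(x)$ with $\varphi_t((1-\eta)x^*+\eta x^0)$. Since $B$ is least at $x^0$, we get

$$f(x)\le\frac{\varepsilon^2}8+\frac{2n\ln(1/\eta)+1}t.$$

The right side is at most $\varepsilon^2/2$ after $O(\sqrt n\ln(n/\varepsilon))$ solves. □

## 4. Newton's methods in function space

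Let $H=L^2(\Omega)$, where $\Omega$ contains infinitely many disjoint sets of finite positive measure. Examples are $L^2(0,1)$ and $\ell^2$. For $\kappa>1$, let $\mathcal M_\kappa$ be the set of self-adjoint operators on $H$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and put

$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Solves are defined as before, with bounded operators $P,Q$. We call a method *well defined on $\mathcal M_\kappa$* if, run on any $M\in\mathcal M_\kappa$ and $q\in H$, it submits only queries for which $P+QM$ is invertible. Its iterate $u^k$ is a function of $q$ and the first $k$ answers.

The Cayley transform $T=(I-M)(I+M)^{-1}$ maps $\mathcal M_\kappa$ onto the self-adjoint operators with $\|T\|\le\theta$. We have

$$2(I+M)^{-1}F(u)=u-T|u|+(I+T)q. \tag{7}$$

So (1) is the fixed point equation of a contraction, and it has a unique solution $u^*$. The fixed point iteration is the Peaceman–Rachford method [8,13]. It is (3) with $D=I/2$, and from $u^0=0$ it gives

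$$\|u^k-u^*\|\le\theta^k\|u^*\|.$$

No other choice improves this bound by more than about one step.

**Theorem 3.** *Let $\kappa>1$ and $\eta\in(0,1)$. For every deterministic method that is well defined on $\mathcal M_\kappa$, there are $M\in\mathcal M_\kappa$ and a unit vector $q$ such that $u^*\ne0$ and*

$$\|u^k-u^*\|\ge(1-\eta)\,\theta^{k+1}\|u^*\|\qquad\text{for all }k\ge0.$$

*Proof.* Put $v'=(I+M)v$. Then $v=(v'+Tv')/2$ and $Mv=(v'-Tv')/2$. Hence a solve with $M$ is equivalent to a solve with $T$, and we work with the latter.

Let $\chi_1,\chi_2,\dots$ be the normalized indicator functions of disjoint sets of finite positive measure. Put

$$g_0=(\chi_1-\chi_2)/\sqrt2,\qquad a_0=|g_0|,\qquad q=-g_0,$$

$$\rho=(1-\theta^2)^{-1/2},\qquad\delta_j=\eta\,\theta^j2^{-j-1}/\rho.$$

We shall construct an orthonormal sequence $g_0,a_0,g_1,a_1,\dots$ and use the operators

$$T_j=\theta\sum_{i=1}^j\big(\langle a_{i-1},\cdot\rangle g_i+\langle g_i,\cdot\rangle a_{i-1}\big).$$

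They are self-adjoint, $\|T_j\|\le\theta$ and $T_jg_0=0$.

*Step 1: the construction.* Suppose that $g_i,a_i$ are known for $i<j$. Suppose also that the first $j-1$ queries have been answered with vectors $v_1,\dots,v_{j-1}$, that these answers are correct for $T_{j-1}$, and that $a_{j-1}$ is orthogonal to all these vectors.

The method now determines $u^{j-1}$ and a query $(P,Q,r)$. Since it is well defined, $\Gamma=(P+QT_{j-1})^{-1}$ exists. Let $Z$ be the span of $\Gamma r$, $\Gamma Qa_{j-1}$ and all the $g_i,a_i,v_i,u^i$ with $i<j$. Let $\Pi$ be the orthogonal projector onto $Z^\perp$.

The space $Z$ is finite-dimensional, and $\chi_l\to0$ weakly. So there is a space $E$, spanned by three of the $\chi_l$, on which $\|(I-\Pi)h\|\le\frac12\delta_j\|h\|$. Note that $h\in E$ implies $|h|\in E$. The mapping

$$h\mapsto\big(\langle\Pi|h|,\Pi h\rangle,\ \langle\Pi|h|,\Gamma Q\Pi h\rangle\big)\in R^2$$

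is continuous and odd on the unit sphere of $E$. By the Borsuk–Ulam theorem it vanishes at some $h_j$. Let $g_j$ and $a_j$ be the unit vectors in the directions of $\Pi h_j$ and $\Pi|h_j|$. Then

$$\|g_j-h_j\|\le\delta_j,\qquad\big\|a_j-|h_j|\big\|\le\delta_j, \tag{8}$$

$$g_j\perp Z,\qquad a_j\perp Z+\operatorname{span}\{g_j,\Gamma Qg_j\}. \tag{9}$$

Both $g_j$ and $a_{j-1}$ are orthogonal to $v_1,\dots,v_{j-1}$. So the earlier answers are correct for $T_j$, and $P+QT_j$ is invertible. We answer with $v_j=(P+QT_j)^{-1}r$ and $T_jv_j$. Since

$$v_j=\Gamma r-\theta\langle a_{j-1},v_j\rangle\Gamma Qg_j-\theta\langle g_j,v_j\rangle\Gamma Qa_{j-1},$$

(9) shows that $a_j\perp v_1,\dots,v_j$. This completes the induction.

Let $T$ be the strong limit of the $T_j$, and let $M\in\mathcal M_\kappa$ be the corresponding operator. All the answers are correct for $T$.

*Step 2: the error.* Since $Tg_0=0$, (7) gives $u^*=T|u^*|+g_0$, and the two terms are orthogonal. Hence $1\le\|u^*\|\le\rho$.

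Put $t_j=\langle g_j,u^*\rangle$. Then $t_0=1$ and $t_{j+1}=\theta\langle a_j,|u^*|\rangle$. In particular $t_1\ge\theta$. For $j\ge1$, (8) and the inequality $\langle|h_j|,|u^*|\rangle\ge\langle h_j,u^*\rangle$ give

$$t_{j+1}\ge\theta(t_j-2\delta_j\rho)=\theta(t_j-\eta\,\theta^j2^{-j}).$$

Therefore $t_j\ge(1-\eta)\theta^j$ for all $j$. By (9), $u^k\perp g_j$ whenever $j>k$. Bessel's inequality now yields

$$\|u^k-u^*\|^2\ge\sum_{j>k}t_j^2\ge(1-\eta)^2\theta^{2k+2}\rho^2\ge(1-\eta)^2\theta^{2k+2}\|u^*\|^2.\qquad\square$$

In particular, the norm gap cannot be closed by a different bounded derivative.

**Corollary 2.** *No uniformly bounded set-valued mapping $\mathcal D$ is a PBSVA of $u\mapsto u_+$, from $H$ to $H$, at every point of $H$.*

*Proof.* Suppose that $\mathcal D$ is one. Fix a selection $D(u)\in\mathcal D(u)$ and put $S(u)=2D(u)-I$. Let $K$ be a bound for $\|S(u)\|$, and choose $\kappa$ so that $\theta=1/(2+2K)$. Since

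$$2(I+M)^{-1}(MD+I-D)=I-TS, \tag{10}$$

iteration (3) is well defined on $\mathcal M_\kappa$. By (7),

$$\bar u-u^*=(I-TS)^{-1}T\big(|u|-|u^*|-S(u-u^*)\big).$$

The right side has norm at most $\frac{1+K}{2+K}\|u-u^*\|$, so the iteration converges from $u^0=0$. The last bracket equals $2(u_+-u^*_+-D(u-u^*))=o(\|u-u^*\|)$, so the convergence is superlinear. By Proposition 1, this contradicts Theorem 3. □

## 5. Case studies

### 5.1. Newton's methods based on set-valued approximations

Let $M$ be a symmetric positive definite matrix. Then $F$ is piecewise linear, and by (10) all the matrices in its Clarke generalized Jacobian are nonsingular. So the local superlinear convergence theorems of [17,22] apply.

By Proposition 1, each iteration (3) costs one solve, and each further evaluation of $F$ costs one more. Corollary 1 therefore applies to every deterministic rule that chooses $D$ from the information gathered so far. The rule may use the B-subdifferential, an $\epsilon$-generalized Jacobian, a smoothing of $u_+$, or a dense quasi-Newton matrix, with or without a line search. For each such rule there are positive definite problems on which exact termination takes more than $n/8-3$ solves.

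### 5.2. Other reformulations and interior point methods

Newton's methods for the min and Fischer–Burmeister reformulations, their smoothed versions, active set methods and primal-dual interior point methods lead to systems

$$(D_1+D_2M)v=r.$$

Here $D_1,D_2$ are diagonal, and they may be taken nonnegative with $D_1+D_2$ nonsingular. For positive definite $M$ these systems are nonsingular, so the convention on singular queries plays no role. Corollary 1 covers all these methods, whatever barrier, weights, correctors or step lengths they compute from the answers.

### 5.3. Linear programming

Write the problem of Theorem 1 as $Ax=b$, $x\ge0$, with $A=M$ and $b=-q$. The basic operation of interior point methods is to compute $s=A^Ty$ from

$$ADA^Ty=Ar,$$

where $D$ is positive definite. This is one solve, because $s=Mv$ for the solution $v$ of $(I-M+DM)v=r$. By Theorem 2, no deterministic method built from such operations and from products with $A$ and $A^T$ improves the order of the bound of Renegar [18] on $\mathcal P_n$, in the stated range of $\varepsilon$.

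**Remark 1.** In Step 3 of the proof of Theorem 1, any kernel between $V+\operatorname{span}\{x^1\}$ and $W^\perp$ will do, and $\dim V=\dim W\le2k+4$. Hence $d=\dim\ker M$ may be prescribed, and announced to the method, anywhere in the range $2k+5\le d\le n-2k-4$. For $d$ much smaller than $n$, this contrasts with the randomized method of Lee and Sidford [12], whose number of solves grows like $\sqrt d$ up to logarithmic factors. Whether randomized methods also need about $\sqrt n$ solves when $d$ is close to $n/2$ is not decided here.

**Remark 2.** Our bounds count black-box solves, not arithmetic operations. They do not apply to methods that read the entries of $M$ or exploit a known sparsity pattern. A factorization used with several right-hand sides counts as several solves. Coupled systems in which $M$ occurs more than once are covered only when they reduce to (2), as the system of Section 5.3 does.
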